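# Exact reformulation with small approximate certificates for a two-stage robust facility location problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** *Two-stage Robustness, Objective Uncertainty, Finite Adaptability, Location Problem*

## 1 Introduction

### 1.1 Problem statement

A company usually has to commit to its facilities before it learns how much its clients will order. We study the version of this problem introduced by Lefebvre, Malaguti and Monaci [8], in which the company chooses whom to serve once the demands are known, and is paid only for complete deliveries.

Let $V_1$ be the set of sites and $V_2$ the set of clients, with $n=|V_2|$. Site $i$ has opening cost $f_i$ and capacity $q_i$. Client $j$ pays $p_j$ per unit, and shipping a unit from $i$ to $j$ costs $t_{ij}$. The demand of $j$ is one of the values $d_j^a=\bar d_j+a\tilde d_j$ with $a\in\{-1,0,1\}$. All data are non-negative reals, and $\tilde d_j\le\bar d_j$.

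### 1.2 Two-stage robust modeling

For an integer budget $\Gamma\ge1$, the set of scenarios is
$$\Xi=\{\xi\in\{-1,0,1\}^{V_2}:\|\xi\|_1\le\Gamma\}.$$
We write $l_j$ and $h_j$ for the indicators of $\xi_j=-1$ and $\xi_j=1$. Given the open sites $x\in X=\{0,1\}^{V_1}$, the wait-and-see problem is
$$R(x,\xi)=\max\Big\{\sum_{i,j}(p_j-t_{ij})s_{ij}:\ \sum_i s_{ij}=d_j^{\xi_j}y_j\ \ \forall j,\ \ \sum_j s_{ij}\le q_ix_i\ \ \forall i,\ \ s\ge0,\ y\in\{0,1\}^{V_2}\Big\}.\tag{1}$$
The worst-case operating profit is $W(x)=\min_{\xi\in\Xi}R(x,\xi)\ge0$, and the robust problem is
$$\min_{x\in X}\ f\cdot x-W(x).\tag{2}$$

An *exact reformulation* consists of sets $Z(x)$ of *plans*, independent of the scenario, and a payoff $\Pi$ such that
$$R(x,\xi)=\max_{\sigma\in Z(x)}\Pi(\sigma,\xi)\qquad\forall x\in X,\ \xi\in\Xi.\tag{3}$$

The main theorem of [8] moves the uncertainty to the objective by Lagrangian duality. Its plans are tuples $(y,s,z^l,z^h)$, with $z^l,z^h\in[0,1]^{V_2}$, that satisfy the capacity constraints and
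$$\sum_i s_{ij}\ge y_j\big(\bar d_j+\tilde d_j(z_j^h-z_j^l)\big)\qquad\forall j.$$
The payoff is $\sum_jp_jd_j^{\xi_j}y_j-\sum_{i,j}t_{ij}s_{ij}$ minus the penalty
$$\sum_j\Big(\lambda_j^hh_j(y_j-z_j^h)+\lambda_j^l(1-l_j)z_j^l\Big),\qquad\text{where }z^l,z^h\le y.\tag{4}$$
This approach was extended to general discrete uncertainty in [9]. Subramanyam [12] gave a general method with one multiplier, which here amounts to the penalty
$$\lambda\big(\|z^l-l\|_1+\|z^h-h\|_1\big).\tag{5}$$
Lefebvre and Subramanyam [10] obtained a simple closed-form multiplier under total unimodularity, and a much larger one for bounded problems with integer data.

These results concern exactness. Algorithms such as that of [6], however, generate one cut per plan, so it also matters how many plans are needed. Call $F\subseteq Z(x)$ a *$\rho$-certificate* for $x$ if
$$\min_{\xi\in\Xi}\max_{\sigma\in F}\Pi(\sigma,\xi)\ge\rho\,W(x).$$
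An exact reformulation always has a certificate with $|\Xi|$ plans, which is of order $n^\Gamma$ for fixed $\Gamma$. The bounds on the number of policies in [4, 7] are for convex uncertainty sets and depend on the dimension.

We strengthen the theorem of [8] by giving an exact reformulation, without multipliers, whose certificate size is governed by the single quantity
$$\mathcal K(\Gamma,\rho)=\frac{\Gamma+1}{(1-\rho^2)^{\Gamma}},\qquad 0<\rho<1.$$
Here and below, $C,c>0$ are absolute constants.

- In every instance, every $x$ has a $\rho$-certificate with at most $\mathcal K(\Gamma,\rho)^C$ plans, whatever the data and the numbers of sites and clients (Theorems 1 and 3).
- In the worst case, $\mathcal K(\Gamma,\rho)^c$ plans are necessary for every exact reformulation that is *local*, meaning that a plan earns profit only from the clients it selects (Theorem 4).
- With any fixed multipliers satisfying (3), penalty (4) can need $e^{\Omega(\sqrt\Gamma)}$ plans where polynomially many suffice for us, and penalty (5) can need $\binom n\Gamma$ plans for every $\rho>0$ (Theorem 5).

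For $\rho=1-1/m$ with $m\ge2$ an integer, we also construct certificates explicitly. This gives a single-level approximation of (2) whose size is linear in $n$ for fixed $\Gamma$ and $m$. All ratios refer to the operating profit $W(x)$, not to the net objective (2).

Section 2 contains the reformulation and the upper bounds, and Section 3 the lower bounds.

### 1.3 A small example

Multipliers are delicate even with one site and one client. Take $f=1$, $q=9$, $t=0$, $p=1$, $\bar d=8$, $\tilde d=2$ and $\Gamma=1$. A demand of 10 cannot be served, so $W=0$ and the site should stay closed.

Theorem 2 of [8] prescribes $\lambda^l=6$ and $\lambda^h=10$ in (4). Under high demand, the plan $y=1$, $z^l=0$, $z^h=1/2$, $s=9$ then has payoff 5. The other two scenarios allow payoffs 6 and 8, so the penalized model opens the site. These explicit values are therefore not valid in general, although the duality statement of [8] is unaffected. Our comparison in Section 3 is with multipliers that are valid.

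## 2 Theoretical results

We keep one copy of the shipments for each demand level, and credit only the copy that matches the scenario. Let $Z(x)$ be the set of $\sigma=(y^a,s^a)_{a\in\{-1,0,1\}}$, with $y^a$ binary and $s^a\ge0$, such that
$$\sum_i s_{ij}^a=d_j^ay_j^a\ \ \forall j,a,\qquad\sum_a y_j^a\le1\ \ \forall j,\qquad\sum_{j,a}s_{ij}^a\le q_ix_i\ \ \forall i.\tag{6}$$
The payoff, which is affine in $(l,h)$, is
$$\Pi(\sigma,\xi)=\sum_{i,j}(p_j-t_{ij})\big(l_js_{ij}^{-1}+(1-l_j-h_j)s_{ij}^0+h_js_{ij}^1\big).\tag{7}$$
Multiplying profits by indicators is a known device for monotone interdiction problems [2, 3], and the first theorem adapts it. The main work lies in the bounds that follow.

**Theorem 1.** *The reformulation (6)–(7) is exact.*

*Proof.* For $\sigma\in Z(x)$, the choice $y_j=y_j^{\xi_j}$, $s_{ij}=s_{ij}^{\xi_j}$ is feasible in (1) and has value $\Pi(\sigma,\xi)$. Conversely, a solution of (1) becomes a plan of the same value when each client $j$ is placed in copy $\xi_j$ and all other variables are set to zero. □

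Fix $x$, and write $w(A)=\sum_{j\in A}w_j$ for a vector $w$. For $\eta\in\Xi$, let $\sigma^\eta$ be the plan obtained from an optimal solution in scenario $\eta$, and let $w_j^\eta$ be its profit from client $j$. A client with negative profit could be dropped, so
$$w^\eta\ge0,\qquad w^\eta(V_2)\ge W(x),\qquad\Pi(\sigma^\eta,\xi)=w^\eta(\{j:\xi_j=\eta_j\}).\tag{8}$$

We first treat ratios close to one. Choosing $k$ elements among the $km$ heaviest, as done below, follows an idea of Talagrand [14].

**Theorem 2.** *For every $x$ and every integer $m\ge2$, a $(1-1/m)$-certificate for (6)–(7) with at most $(4em)^\Gamma$ plans can be computed by solving (1) at most $(4em)^\Gamma$ times.*

*Proof.* We build a tree of scenarios with root $0$. At a node $\eta$, let $b=\Gamma-\|\eta\|_1$, and sort the clients with $\eta_j=0$ by non-increasing $w_j^\eta$. For every $k\in\{1,\dots,b\}$, create one child for each way of choosing $k$ of the first $km$ clients and changing their entries to $\pm1$.

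For given $k$ there are at most $2^k\binom{km}k\le(2em)^k$ children. By induction on $b$, the number of nodes in the subtree of $\eta$ is at most
$$1+\sum_{k=1}^b(2em)^k(4em)^{b-k}=1+(4em)^b-(2em)^b\le(4em)^b.$$

Given $\xi\in\Xi$, take a node $\eta$ of largest support among those that agree with $\xi$ on their support. Let $i_1<i_2<\cdots$ be the positions, in the sorted list of $\eta$, of the clients where $\xi$ and $\eta$ differ. There are at most $b$ of them. If $i_k\le km$ for some $k$, the first $k$ of them define a child that contradicts the choice of $\eta$.

Hence $i_k>km$ for all $k$, and the profit at position $i_k$ is at most the average profit over positions $(k-1)m+1,\dots,km$. These blocks are disjoint, so
$$\Pi(\sigma^\eta,\xi)\ge(1-1/m)\,w^\eta(V_2).\tag{9}$$
By (8), the plans of the tree form the required certificate. □

The shape of this tree can be fixed in advance, which allows us to merge the three levels of (2).

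**Corollary 1.** *For every integer $m\ge2$, there is an explicit system of mixed-integer linear constraints in $x$, a scalar $\theta$ and auxiliary variables such that, for each $x\in X$, the largest feasible $\theta$ satisfies*
$$(1-1/m)\,W(x)\le\theta\le W(x).$$
*It has $O\big((4em)^\Gamma(|V_1|+\Gamma m)(n+\Gamma m)\big)$ variables and constraints.*

*Proof.* Add clients of zero demand until $n\ge\Gamma m$. This does not change $W$. Index the children in the tree by positions and signs, so that the tree depends only on $\Gamma$ and $m$.

Each node gets binary variables $u_j^a$, with $\sum_au_j^a=1$, that encode its scenario. It also gets a plan in $Z(x)$ subject to
$$y_j^a\le u_j^a,\qquad w_j=\sum_{i,a}(p_j-t_{ij})s_{ij}^a\ge0,\qquad\theta\le(1-1/m)\sum_jw_j.$$
Let $M=\max_jp_jd_j^1$. A node with remaining budget $b\ge1$ further gets binary variables $\pi_{jk}$ for $k\le bm$ and reals $v_1\ge\dots\ge v_{bm}\ge0$, subject to
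$$\sum_j\pi_{jk}=1,\qquad\sum_k\pi_{jk}\le u_j^0,$$
$$|w_j-v_k|\le M(1-\pi_{jk}),\qquad w_j\le v_{bm}+M\Big(1-u_j^0+\sum_k\pi_{jk}\Big).$$
These constraints say that $\pi$ lists the $bm$ most profitable nominal clients in order.

The root has $u^0=\mathbf 1$. For $a=\pm1$, the variable $u_j^a$ of a child equals that of its parent plus the sum of the parent's $\pi_{jk}$ over the positions $k$ that the child sets to $a$.

The proof of (9) uses only the sorting and $w\ge0$. Together with Theorem 1, it shows that every feasible $\theta$ is at most $W(x)$. The tree of Theorem 2 shows that $\theta=(1-1/m)W(x)$ is feasible. □

Minimizing $f\cdot x-\theta$ over this system thus gives a design whose true cost in (2) is at most $\min_x\{f\cdot x-(1-1/m)W(x)\}$.

Small ratios need another argument. For comparison, Barvinok [1] approximates any symmetric convex body in $\mathbb R^N$ within a factor $\alpha$ using $\exp(O(N\alpha^{-2}\ln\alpha))$ vertices, for $2<\alpha<\sqrt N$. The next lemma avoids the factor $\ln\alpha$ in our setting, which is what lets us match the lower bound. Its last step uses planting and resampling, in the manner of the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [11].

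**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $U$ be a finite set and let $1\le r_0\le|U|\le N$. For each $r_0$-subset $A\subseteq U$, let $w^A$ be a probability vector supported in $A$. Let $T$ be a random subset of $U$ with $|T|\ge r_0$, and let $\alpha\ge1$. Then some $A$ satisfies*
$$\Pr\big[w^A(T)\ge c_0/\alpha\big]\ge c_0\,\alpha^{-10}e^{-21N/\alpha^2}.$$

*Proof.* Put $k=N/\alpha^2$. Let $P$ be the set of non-negative vectors dominated by a convex combination of the $w^A$. It suffices to find $w\in P$ such that, for an absolute $c'>0$,
$$\Pr[w(T)\ge c'/\alpha]\ge c'\alpha^{-9}e^{-21k}.\tag{10}$$
Indeed, $w^A(T)\le1$ for all $A$. So whenever $w(T)\ge c'/\alpha$, the sets $A$ with $w^A(T)\ge c'/(2\alpha)$ have total coefficient at least $c'/(2\alpha)$ in the combination dominating $w$. Averaging over $A$ then gives the lemma.

For $u\ge0$, let $\varphi(u)=\max_{w\in P}w\cdot u$, and write $\varphi(A)=\varphi(\mathbf 1_A)$. This function is monotone and subadditive, and it equals 1 on $r_0$-sets.

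*Step 1: removing a set of small value.* Consider the concave increasing function $\psi(\theta)=\frac12\sqrt{\theta/(\theta+N/\alpha)}$. Choose an inclusion-maximal $D\subseteq U$ with
$$|D|\le r_0,\qquad\varphi(D)\le\psi(r_0)-\psi(r_0-|D|).$$
Such a set exists because $\emptyset$ qualifies. Since $\varphi(D)<1/2$, we have $r:=r_0-|D|\ge1$.

Let $V=U\setminus D$. For $A\subseteq V$ with $|A|\le r$, maximality, subadditivity and concavity give
$$\varphi(A)\ge\psi(r)-\psi(r-|A|)\ge\psi'(r)|A|.$$
Set $\gamma=\psi'(r)/12$ and $\omega=N/(\alpha r)$. By monotonicity,
$$\varphi(A)\ge\gamma|A|\qquad\text{for all }A\subseteq V\text{ with }|A|\le12r.\tag{11}$$
Moreover,
$$r=\frac{k\alpha}\omega,\qquad\gamma r=\frac{\omega}{48(1+\omega)^{3/2}}\ge\frac{\min\{\omega,\omega^{-1/2}\}}{136}.\tag{12}$$
Replacing $T$ by an $r$-subset of $T\setminus D$, we assume from now on that $T\subseteq V$ and $|T|=r$.

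*Step 2: nearly constant vectors.* We claim that for $B\subseteq V$ with $|B|\le12r$, and $\ell>0$, there is a vector $g$ with
$$0\le g\le\mathbf 1_B,\qquad\gamma g/\ell\in P,\qquad\|\mathbf 1_B-g\|_1\le|B|e^{-\ell}.\tag{13}$$
If $0\le u\le\mathbf 1_B$, then (11) gives $|\{j:u_j\ge\theta\}|\le\varphi(u)/(\gamma\theta)$ for $\theta>0$. Integrating this over $[e^{-\ell},1]$, and using the bound $|B|$ for smaller $\theta$, we get
$$\|u\|_1-\ell\varphi(u)/\gamma\le|B|e^{-\ell}.$$
The minimax theorem, applied to $\sum_{j\in B}u_j(1-\ell w_j/\gamma)$, yields $w\in P$ with $\sum_{j\in B}(1-\ell w_j/\gamma)_+\le|B|e^{-\ell}$. Take $g_j=\min\{1,\ell w_j/\gamma\}$ on $B$.

*Step 3: the cases $\omega\le1$ and $\omega\ge\alpha^{4/3}$.* Suppose $\omega\le1$. Let $u_j=\Pr[j\in T]$, and let $B\subseteq V$ index the $r$ largest entries. If all of these are at least $r/(4N)$, then (11) gives $\varphi(u)\ge\gamma r^2/(4N)$. Otherwise $u(B)\ge3r/4$, and (13) with $\ell=1$ gives $\varphi(u)\ge\gamma(3r/4-r/e)\ge\gamma r/4$.

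In both cases, (12) shows that some $w\in P$ has
$$\mathbb E\,w(T)\ge\frac{\gamma r^2}{4N}=\frac{\gamma r}{4\alpha\omega}\ge\frac1{544\alpha}.$$
Since $w(T)\le1$, this implies (10).

Suppose $\omega\ge\alpha^{4/3}$. The logarithm of the number of possible values of $T$ is at most
$$r\ln\frac{eN}r=\frac{k\alpha}\omega\ln(e\alpha\omega)\le k\,\omega^{-1/4}\big(1+7\ln\omega^{1/4}\big)\le7k.$$
Some value $T_0$ therefore has probability at least $e^{-7k}$. As $\varphi(T_0)\ge\varphi(D\cup T_0)-\varphi(D)\ge1/2$, we again obtain (10).

*Step 4: the case $1<\omega<\alpha^{4/3}$.* Define
$$\beta=\frac rN,\qquad\kappa=\frac{\omega^{3/4}}\alpha,\qquad\tau=\frac k{\sqrt\omega},\qquad\Lambda=(16\alpha e^{3k})^7,\qquad\delta=\frac1{32\alpha^2\Lambda}.$$
Then $0<\beta<1/\alpha<\kappa<1$, and (12) gives
$$\kappa r=k\omega^{-1/4},\qquad\frac\kappa\beta=\omega^{7/4},\qquad\frac\tau{\beta r}=\omega^{3/2},\qquad\frac r\alpha\le\tau,\qquad\gamma\tau\ge\frac1{136\alpha}.$$

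Let $g^T$ be given by (13) with $B=T$ and $\ell=1$, so that $\|g^T\|_1\ge r/2$. Call $T$ and $T'$ *close* if $g^T\cdot g^{T'}\ge\tau$. If two independent copies of $T$ are close with probability at least $\delta$, then $w=\gamma g^{T'}$ satisfies (10) for some fixed $T'$. We may thus assume that this probability is less than $\delta$.

Given $T$, let $J\subseteq T$ contain each $j$ independently with probability $\kappa g_j^T$. Independently, let $Y$ contain each element of $V$ independently with probability $\beta$. Put $B=J\cup Y$. Given $B$, draw $(T',J')$ from the conditional law of $(T,J)$, independently of $(T,J)$. Then $(T',J',B)$ has the same law as $(T,J,B)$.

Relative to the law of $Y$, the density of $B$ given $(T,J)$ is $L_J(B)=\beta^{-|J|}\mathbf 1[J\subseteq B]$. Let $L_T(B)$ be its density given $T$, and $L(B)$ its unconditional density. We use the subscript $\otimes$ for the law under which $(T,J)$, $(T',J')$ and $B$ are independent and $B$ is distributed as $Y$. The actual joint law has density $L_JL_{J'}/L$ relative to this one, with the convention $0/0=0$.

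We have
$$L_T(B)=\prod_{j\in T}\Big(1-\kappa g_j^T+\frac{\kappa g_j^T}\beta\mathbf 1[j\in B]\Big)\le(1+\kappa/\beta)^{|B\cap T|}.$$
Given $T$, the events $j\in B$ are independent and have probability at most $2\kappa$. Therefore
$$\mathbb E\,L_T(B)^{1/7}\le\exp\big(2\kappa r(1+\kappa/\beta)^{1/7}\big)\le e^{3k},$$
and Markov's inequality gives
$$\Pr[L_T(B)>\Lambda]\le\frac1{16\alpha}.\tag{14}$$

Since $L$ is the density of $B$, we also have $\Pr[L(B)<1/(16\alpha)]\le1/(16\alpha)$. The triple $(T,T',B)$ has density $L_TL_{T'}/L$, which is at most $16\alpha\Lambda L_T$ when $L_{T'}\le\Lambda$ and $L\ge1/(16\alpha)$. Hence
$$\Pr[T,T'\text{ close}]\le\frac2{16\alpha}+16\alpha\Lambda\delta\le\frac1\alpha.$$
It follows that $\mathbb E\,g^T\cdot g^{T'}\le\tau+r/\alpha\le2\tau$.

Now let $\Delta=|J\cap J'|-(e\kappa^2/\beta)\,g^T\cdot g^{T'}$. The quantity $\mathbb E\ln L(B)$ is a relative entropy, so it is non-negative. By Jensen's inequality,
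$$\mathbb E\Delta\le\ln\mathbb E[e^\Delta L]\le\ln\mathbb E_\otimes[e^\Delta L_JL_{J'}]=\ln\mathbb E_\otimes\big[e^\Delta\beta^{-|J\cap J'|}\big]\le0.$$
The last inequality holds because
$$\mathbb E_\otimes\big[(e/\beta)^{|J\cap J'|}\mid T,T'\big]=\prod_j\Big(1+\kappa^2g_j^Tg_j^{T'}\big(\tfrac e\beta-1\big)\Big)\le\exp\Big(\frac{e\kappa^2}\beta\,g^T\cdot g^{T'}\Big).$$
With $u_j^B=\Pr[j\in J\mid B]$, we conclude that
$$\mathbb E\|u^B\|_2^2=\mathbb E|J\cap J'|\le2e\kappa^2\tau/\beta.\tag{15}$$

Set $\ell=9+2\ln\omega$, and note that $\ell\le9\omega^{1/4}$. Let $G^B$ be given by (13) if $|B|\le12r$, and let $G^B=0$ otherwise. Conditionally on $T$ and on $j\in J$, the mean of $|B|$ is at most $1+\kappa r+\beta N\le3r$. Thus
$$\mathbb E\big[|J|\,\mathbf 1_{|B|>12r}\big]\le\frac{\mathbb E[|J|\,|B|]}{12r}\le\frac{\mathbb E|J|}4.$$
For $|B|\le12r$ we have $\|\mathbf 1_B-G^B\|_2^2\le12re^{-\ell}$. Conditioning on $B$ and using the Cauchy–Schwarz inequality with (15), we get
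$$\mathbb E\big[(|J|-G^B(J))\,\mathbf 1_{|B|\le12r}\big]\le\sqrt{12re^{-\ell}\cdot2e\kappa^2\tau/\beta}=\kappa r\sqrt{24e^{1-\ell}\omega^{3/2}}\le\frac{\kappa r}8.$$
Since $\mathbb E|J|\ge\kappa r/2$ and $J\subseteq T$, these two estimates give $\mathbb E\,G^B(T)\ge\kappa r/4$.

As $G^B(T)\le r$, the event $G^B(T)\ge\kappa r/8$ has probability at least $\kappa/8\ge1/(8\alpha)$. By (14), its probability under the law $\otimes$ is at least $1/(16\alpha\Lambda)\ge\delta$. Under that law $B$ and $T$ are independent. So for some fixed $B$, the vector $w=\gamma G^B/\ell\in P$ satisfies
$$w(T)\ge\frac{\gamma\kappa r}{8\ell}=\frac{\gamma\tau\,\omega^{1/4}}{8\ell}\ge\frac{\gamma\tau}{72}$$
with probability at least $\delta$. This proves (10). □

We can now prove the main bound. It remains to handle the three demand levels and to remove the dependence on $n$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every instance, every $x\in X$ and every $\rho\in(0,1)$, the exact reformulation (6)–(7) has a $\rho$-certificate with at most $\mathcal K(\Gamma,\rho)^C$ plans.*

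*Proof.* If $W(x)=0$, the zero plan suffices. Otherwise, rescale each $w^\eta$ to have sum 1. By (8),
$$\Pi(\sigma^\eta,\xi)\ge W(x)\,w^\eta(\{j:\xi_j=\eta_j\}).$$
Let $c_1=\min\{c_0/2,1/12\}$. If $\rho>c_1/2$, apply Theorem 2 with $m=\lceil1/(1-\rho)\rceil\le4/(1-\rho^2)$. In this range $\ln(4em)=O\big(\ln\frac1{1-\rho^2}\big)$, and the claim follows. Assume henceforth that $\rho\le c_1/2$.

*Sparse weights.* Call $j$ *light* for $\eta$ if $w_j^\eta<1/(8\Gamma)$. Two scenarios differ on at most $2\Gamma$ clients. So if the light clients of some $\eta$ have total weight at least $1/2$, then $\{\sigma^\eta\}$ is a $1/4$-certificate and we are done.

Otherwise, let $v^\eta$ be the normalized restriction of $w^\eta$ to the clients that are not light. It has at most $8\Gamma$ nonzero entries, and $v^\eta\le2w^\eta$. Put
$$\alpha=\min\Big\{\frac{c_1}{2\rho},\sqrt\Gamma\Big\}\ge1,\qquad\delta=c_1\alpha^{-10}e^{-42\Gamma/\alpha^2}.$$
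Say that $\eta$ *covers* $\xi$ if $v^\eta(\{j:\xi_j=\eta_j\})\ge c_1/\alpha$. In that case $\Pi(\sigma^\eta,\xi)\ge\rho W(x)$.

*Covering a random scenario.* We show that, for any distribution of $\xi$ on $\Xi$, some $\eta$ covers $\xi$ with probability at least $\delta$.

Let $U=\{j:\Pr[\xi_j=0]<1/3\}$. The budget gives $|U|\le2\Gamma$. For each $j\in U$, choose a sign $a_j$ with $\Pr[\xi_j=a_j]\ge1/3$. For $H\subseteq U$ of size $\min\{\Gamma,|U|\}$, let $\eta(H)$ equal $a_j$ on $H$ and $0$ elsewhere. At every client outside $U\setminus H$, the scenarios $\xi$ and $\eta(H)$ agree with probability at least $1/3$.

Suppose that $v^{\eta(H)}(U\setminus H)\le1/2$ for some $H$. Then the weight of the clients where $\xi$ agrees with $\eta(H)$ has mean at least $1/6$. It is therefore at least $1/12$ with probability at least $1/12$, which suffices.

If there is no such $H$, then $r_0=|U|-\Gamma\ge1$. For each $r_0$-set $A=U\setminus H$, the normalized restriction $w^A$ of $v^{\eta(H)}$ to $A$ satisfies $w^A\le2v^{\eta(H)}$. The set $T=\{j\in U:\xi_j=0\}$ has at least $r_0$ elements, and $\xi$ agrees with $\eta(H)$ on $A\cap T$. Lemma 1 with $N=2\Gamma$ gives the required $\eta(H)$.

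*Covering all scenarios.* By the minimax theorem, there is a distribution of $\eta$ under which each set $\mathcal C_\xi=\{\eta:\eta\text{ covers }\xi\}$ has probability at least $\delta$.

Suppose these sets shatter $d$ scenarios. The corresponding vectors $v^\eta$ involve at most $8\Gamma d$ clients, and the trace of $\mathcal C_\xi$ depends only on the restriction of $\xi$ to those clients. Hence $2^d\le(16\Gamma d+1)^\Gamma$, and the VC-dimension is $O(\Gamma\ln(2\Gamma))$.

The $\varepsilon$-net theorem [5] states that a finite set system of VC-dimension at most $d\ge1$, all of whose sets have probability at least $\delta$, has a hitting set of size $O\big((d/\delta)\ln(2d/\delta)\big)$. The plans of such a hitting set form a $\rho$-certificate $F$ with
$$\ln|F|=O\big(\ln(\Gamma+1)+\ln\alpha+\Gamma/\alpha^2\big)=O\big(\ln(\Gamma+1)+\Gamma\rho^2\big).$$
Since $\rho^2\le\ln\frac1{1-\rho^2}$, this is $O(\ln\mathcal K(\Gamma,\rho))$. □

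**Remark 1.** The size bounds of Theorems 2 and 3 use nothing about facility location beyond (8). They hold for every two-stage problem over $\Xi$ that has plans with this property.

## 3 Worst-case instances

A lower bound needs some restriction on the reformulation, since one could otherwise use a single plan with payoff $R(x,\cdot)$. We call a reformulation *local* if each plan $\sigma\in Z(x)$ selects a set $S(\sigma)$ of clients with two properties:

- the open sites can serve all of $S(\sigma)$ at the lowest demands;
- for every $\xi$, the payoff $\Pi(\sigma,\xi)$ is at most the optimum of (1) restricted to the clients in $S(\sigma)$.

The payoff may be nonlinear. It may even drop clients and reoptimize all shipments once $\xi$ is known. The proof of Theorem 1 shows that (6)–(7) is local.

**First family of instances.** For an integer $r\ge1$, let $n=\Gamma+r$ and $M=2n+1$. Every client has $\bar d_j=p_j=M$ and $\tilde d_j=1$. Client $j$ has its own site of capacity 1, from which it is supplied at no cost. There is also a hub of capacity $rM$. All other transportation costs equal $M+1$, and $x$ opens every site.

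These instances encode a cardinality constraint. We analyze them by counting overlaps with a random set, as is usual in oracle lower bounds such as those of [13].

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $\Gamma\ge1$ and $\rho\in(0,1)$, some instance of this family requires at least $\mathcal K(\Gamma,\rho)^c$ plans in every $\rho$-certificate for $x$, in every local exact reformulation. For $\rho=1-1/m$ with $m\ge2$ an integer, some instance requires at least $m^\Gamma/\Gamma!$ plans.*

*Proof.* A served client receives at most one unit at margin $M$, and the rest at margin $-1$. Its profit is thus at most $1-\xi_j$. In every scenario, $r$ nominal clients can be served at profit 1 each, so $W(x)\ge r$.

The total capacity is $rM+n<(r+1)(M-1)$, so $|S(\sigma)|\le r$ for every plan. In the scenario $\mathbf 1_H$ with $|H|=\Gamma$, the payoff is at most $|S(\sigma)\setminus H|$.

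A certificate of size $K$ therefore gives $K$ sets, which we enlarge to size $r$, such that every $r$-set $T=V_2\setminus H$ meets one of them in at least $\rho r$ clients. Let $S$ be one of these sets and let $T$ be uniformly random. We use three choices of $r$.

1. For $r=1$, every singleton is needed, so $K\ge\Gamma+1$.

2. Let $r=\lfloor\rho\Gamma/e^2\rfloor$, if this is positive, and let $k=\lceil\rho r\rceil$. Then
$$\Pr[|S\cap T|\ge k]\le\binom rk\Big(\frac rn\Big)^k\le\Big(\frac{er}{\rho n}\Big)^k\le e^{-k}.$$
Hence $\ln K\ge\rho^2\Gamma/e^2-1$. This inequality is trivial when the floor is zero.

3. If $\varepsilon=1-\rho\le1/64$, let $r=\lfloor\Gamma/(2\varepsilon)\rfloor$. When $|S\cap T|\ge\rho r$, the set $H$ contains at least half of the $\Gamma$ clients outside $S$. This has probability at most
$$2^\Gamma(\Gamma/n)^{\Gamma/2}\le(8\varepsilon)^{\Gamma/2}\le\varepsilon^{\Gamma/4}.$$
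Hence $\ln K\ge\frac\Gamma4\ln\frac1\varepsilon\ge\frac\Gamma4\ln\frac1{1-\rho^2}$.

For $\rho\le63/64$ we have $\ln\frac1{1-\rho^2}=O(\rho^2)$. The best of the three choices therefore gives $\ln K=\Omega(\ln\mathcal K(\Gamma,\rho))$ for all $\rho$.

Finally, let $\rho=1-1/m$ and $r=m-1$. Then $\rho r>r-1$, so every $r$-set is needed, and $K\ge\binom{\Gamma+m-1}\Gamma\ge m^\Gamma/\Gamma!$. □

**Second family of instances.** Let $n>\Gamma$, $\bar d_j=\tilde d_j=1$ and $p_j=p=n+1$. Each client $j$ has two sites $j$ and $j'$ of capacity 1, with $t_{jj}=p-1$ and $t_{j'j}=0$. All other transportation costs equal $2p$, and $x$ opens the unprimed sites.

**Theorem 5.** *On these instances, (6)–(7) has a $1$-certificate for $x$ with one plan. For any non-negative multipliers that are independent of $(x,\xi)$ and satisfy (3), and any $\rho\in(0,1]$, every $\rho$-certificate for $x$ has*

- *at least $\big(1-\rho(1-\Gamma/n)\big)^{-\Gamma}$ plans under penalty (4);*
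- *at least $\binom n\Gamma$ plans under penalty (5).*

*Proof.* At $x$, a nominal client yields profit 1 and a client with high demand is unprofitable. Thus $W(x)=n-\Gamma$. The plan of (6) that serves all clients at nominal demand has payoff $n-\|\xi\|_1\ge W(x)$.

To bound the multipliers, open only site $j'$ and raise only the demand of $j$. The true profit is 0. Consider the plan that serves $j$ by shipping one unit. With $z^l=z^h=0$, its payoff is $2p-\lambda_j^h$ under (4) and $2p-\lambda$ under (5). With $z_j^l=z_j^h=1$, its payoff under (4) is $2p-\lambda_j^l$. So (3) forces all multipliers to be at least $2p$.

Return to $x$, and take a scenario $\mathbf 1_H$ with $|H|=\Gamma$. Supplying a served client $j$ costs at least $p-1+2p(z_j^h-z_j^l)$. Under either penalty, its contribution to the payoff is therefore at most $1-2pz_j^h$ if $j\notin H$, and at most $1-p=-n$ if $j\in H$. Unserved clients contribute at most 0.

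A plan with payoff at least $\rho W(x)$ must thus serve at least $\rho(n-\Gamma)$ clients, none of them in $H$. For a fixed plan and uniformly random $H$, this has probability at most $(1-\rho(1-\Gamma/n))^\Gamma$. The first bound follows.

Under (5), an unserved client contributes at most $-2p|z_j^h-h_j|$. A positive payoff is therefore at most $n-2p\|z^h-\mathbf 1_H\|_1$, which forces $\|z^h-\mathbf 1_H\|_1<1/2$. A given plan satisfies this for at most one $H$, and the second bound follows. □

**Results analysis.** Table 1 collects the bounds, letting $n$ grow in Theorem 5.

| Reformulation | Ratio $\rho\in(0,1)$ | Ratio $\Gamma^{-1/2}$, $\Gamma\ge2$ |
|---|---|---|
| Penalty (5), fixed exact multiplier | unbounded | unbounded |
| Penalty (4), fixed exact multipliers | $\ge(1-\rho)^{-\Gamma}$ | $\ge e^{\sqrt\Gamma}$ |
| Any local exact reformulation | $\ge\mathcal K(\Gamma,\rho)^c$ | $\ge\Gamma+1$ |
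| (6)–(7) | $\le\mathcal K(\Gamma,\rho)^C$ | $\le\Gamma^{O(1)}$ |

TAB. 1: Worst-case number of plans in a certificate, over all instances with budget $\Gamma$

Suppose that $K$ plans are allowed, with $(\Gamma+1)^{2C}\le K\le2^\Gamma$. The fraction of $W(x)$ that (6)–(7) can certify in the worst case is then $\Theta\big(\sqrt{\ln K/\Gamma}\big)$, and no local exact reformulation improves on it by more than a constant factor. Under penalty (4), the fraction is at most $\ln K/\Gamma$. For fixed $\Gamma$, Theorems 2 and 4 show that relative error $\varepsilon$ takes $\Theta(\varepsilon^{-\Gamma})$ plans in the worst case.

## 4 Conclusion

The robust facility location problem of [8] has an exact reformulation with objective uncertainty in which the number of plans needed for a given ratio $\rho<1$ is bounded in terms of $\Gamma$ and $\rho$ alone. Among local exact reformulations, the logarithm of this bound is optimal up to a constant factor for every budget and every such ratio. For $\rho=1-1/m$, the certificates are explicit and lead to a single-level model.

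For small $\rho$, Theorem 3 proves only that a small certificate exists for each $x$. It does not bound the number of iterations of a particular cutting-plane method. Finding these certificates with equally few calls to (1), and testing the reformulation numerically, are left for future work.
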